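\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{^{\mathsf T}}

\title{Joint entropy of the periodic autocorrelations of random binary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the periodic autocorrelations of a uniformly random binary sequence of length $m$, taken at any prescribed set of $r$ shifts in $[1,m/2]$, have joint entropy
$\min\{m,\frac r2\log_2m\}+o(m)$ bits. There is therefore a sharp threshold at $2m/\log_2 m$ shifts, whichever shifts are chosen. Below it, the autocorrelations are independent up to $o(m)$ bits. Above it, with probability tending to $1$, they leave only $2^{o(m)}$ candidates for the sequence. We also determine the entropy, to within $o(m)$, when prescribed terms of the sequence are known and, for $r=o(m)$, when the autocorrelations are rounded.
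\end{abstract}

\maketitle

\section{Introduction}

This article measures how much information the periodic autocorrelations of a random binary sequence contain.

Let $m\ge2$ be an integer and let $\Z_m=\Z/m\Z$. Let $S=(s_x)_{x\in\Z_m}$ be uniformly distributed on $\{-1,1\}^m$, and put
\[C_u(S)=\sum_{x\in\Z_m}s_xs_{x+u}.\]
Since $C_u=C_{-u}$, a \emph{set of shifts} will mean a subset $U$ of $\{1,\dots,\lfloor m/2\rfloor\}$. We write $C_U=(C_u(S))_{u\in U}$, and $S_A=(s_x)_{x\in A}$ for $A\subset\Z_m$. The sets $U$ and $A$ may depend on $m$, but not on $S$. Throughout, $\log$ is the logarithm in base $2$, $H$ is the Shannon entropy in bits, and $\E$ is the expectation.

Rodier, Caullery and F\'erard \cite{RCF} proved that, for prime $m$, the ratio of $\max_{u\ne0}|C_u(S)|$ to $\sqrt{2m\ln m}$ tends to $1$ in probability. Independent variables would give the same answer. The main step of their proof is a bound showing that two autocorrelations, at shifts with sum less than $m/(2\ln m)$, are not large together much more often than independent ones.

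We ask how many autocorrelations can behave independently at once. Each $C_u$ has typical size $\sqrt m$, which corresponds to $\frac12\log m$ bits, while the whole sequence has only $m$ bits. So independence cannot go beyond about $2m/\log m$ shifts. Our main theorem says that, to first order, this is the only constraint. It remains the only one when terms of the sequence are listed alongside the autocorrelations.

\begin{theo}\label{main}
As $m\to\infty$, the following hold uniformly over all $A\subset\Z_m$ and all sets of shifts $U$.
\begin{enumerate}
\item[a)] We have
\[H(S_A,C_U)=\min\Bigl\{m,\ |A|+\tfrac12|U|\log m\Bigr\}+o(m).\]
\item[b)] Let $N(S)$ be the number of binary sequences that have the same terms as $S$ on $A$ and the same autocorrelations as $S$ on $U$. Then
\[\frac{\log N(S)}m-\max\Bigl\{0,\ 1-\frac{|A|}{m}-\frac{|U|\log m}{2m}\Bigr\}\longrightarrow0\]
in mean, and hence in probability.
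\end{enumerate}
\end{theo}

The length $m$ need not be prime, and no structure or randomness is required of $U$. Take $A=\emptyset$. If $|U|\le2m/\log m$, then $\sum_{u\in U}H(C_u)-H(C_U)=o(m)$. If $|U|\ge2m/\log m$, then $C_U$ contains all but $o(m)$ bits of $S$. Thus any fraction $4/\log m$ of the autocorrelations is, to first order, as informative as all of them.

We deduce Theorem \ref{main} from a statement about rounded autocorrelations. For $\rho>0$, let $[X]_\rho=\rho\lfloor X/\rho\rfloor$, applied to each coordinate if $X$ is a vector.

\begin{theo}\label{rounded}
Let $m\to\infty$. Let $A\subset\Z_m$, let $U$ be a set of shifts with $|U|=o(m)$, and let $\rho=\rho(m)$ satisfy $1\le\rho\le\sqrt m$. Then
\[H\bigl(S_A,[C_U]_\rho\bigr)=\min\Bigl\{m,\ |A|+|U|\log\frac{\sqrt m}\rho\Bigr\}+o(m).\]
\end{theo}

Here are two consequences. The first is of cryptographic interest. It locates the point at which an observer who knows some autocorrelations can start to predict the sequence, in the manner of Shannon's unicity distance \cite{Sh}.

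\begin{coro}\label{predict}
Fix $\epsilon>0$. Let $U$ be a set of shifts, let $0\le\ell<m$, and put $\ell^*=\max\{0,m-\frac12|U|\log m\}$. As $m\to\infty$, the best probability of guessing $s_\ell$ from $C_U$ and $s_0,\dots,s_{\ell-1}$, with unlimited computation, tends to $1/2$ if $\ell\le\ell^*-\epsilon m$, and to $1$ if $\ell\ge\ell^*+\epsilon m$.
\end{coro}

\begin{coro}\label{noise}
Let $Y=(Y_u)_{1\le u\le m/2}$ be a real random vector, depending on $S$ in an arbitrary way, such that $\frac1m\sum_u\E|Y_u-C_u(S)|=o(\sqrt m)$. Then $H(S\mid Y)=o(m)$.
\end{coro}

All these results are obtained with an error of $o(m)$ bits. They do not give independence in total variation below the threshold, uniqueness up to symmetry above it, or an efficient algorithm.

Earlier work on autocorrelations of random sequences mostly concerns their maximum or their moments. Besides \cite{RCF}, see Schmidt \cite{Sch} for the aperiodic case and \cite{RCF2} for Boolean functions. Golay \cite{Go} treated all the aperiodic autocorrelations as independent in his heuristic study of the merit factor.

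Recovering $S$ from all its periodic autocorrelations is the bit retrieval problem of Elser \cite{El1,El2}, a model of phase retrieval in crystallography. Sparse versions are studied by Jaganathan and Hassibi \cite{JH} and by Bendory and Edidin \cite{BE}. In \cite[Section 1]{El2}, Elser considers the channel that outputs each $C_u$ with an error $\pm2$, and suggests that its capacity is asymptotically the full entropy of the input. Corollary \ref{noise} proves this, in the sense that the mutual information is $m-o(m)$, and allows errors of any mean size $o(\sqrt m)$. It does not settle the uniqueness conjecture made in the same place.

The number $2m/\log m$ is also the asymptotic number of non-adaptive weighings needed to identify a subset of $m$ coins, by Erd\H os and R\'enyi \cite{ER}, Lindstr\"om \cite{Li}, and Cantor and Mills \cite{CM}. There the measurements are linear and are designed for the purpose. Sharp thresholds at the counting bound are also known for various models with independent random measurements; see Reeves, Xu and Zadik \cite{RXZ} and Niles-Weed and Zadik \cite{NZ}. In our problem the measurements are fixed quadratic forms and only the sequence is random. We know of no earlier result locating the threshold for autocorrelations.

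The idea of the proof is to let a small part of the sequence act as a random measuring device for the rest. Changing the signs of about $t$ terms changes $C_U$ by a vector whose entries have size about $\sqrt t$ and are linear in the other terms. An entropy inequality lets us exchange the digits of $C_U$ at scale $\sqrt t$ for the leading digits of these linear forms. Doing so at every scale replaces one very precise quadratic measurement by many coarse linear ones. These have increasing ranges, so they can be analysed one after another on independent blocks. Decomposing entropy by scales is familiar from the work of Hochman \cite{Ho}. We also use the collision argument of the leftover hash lemma \cite{ILL}, and nets built by random rounding as in \cite{Liv}.

Section \ref{prel} contains the preliminary results, and Section \ref{proof} proves the theorems and their corollaries. The Appendix proves the lower bound for the linear measurements.

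\section{Preliminaries}\label{prel}

For $x\in\Z_m$, let $\|x\|$ be the least absolute value of an integer representing $x$. We denote the $\ell^1$ and Euclidean norms of a vector by $|\cdot|_1$ and $|\cdot|_2$.

\begin{lemma}\label{round}
Let $\alpha\ge1$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] At most $(3e\alpha)^d$ vectors $z\in\Z^d$ satisfy $|z|_1\le\alpha d$.
\item[(b)] Let $X$ be a random vector in $\R^d$ taking finitely many values. Let $X'$ be a function of a random variable $\Xi$, with $\E|X_u-X'_u|\le\alpha\sigma$ for every coordinate $u$. Then $H([X]_\sigma\mid\Xi)\le d(\log\alpha+5)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_{n\in\Z}e^{-|n|/\alpha}\le1+2\alpha\le3\alpha$. Each vector in (a) contributes at least $e^{-d}$ to $\sum_ze^{-|z|_1/\alpha}\le(3\alpha)^d$, which proves (a).

For (b), the integer $n_u=\lfloor X_u/\sigma\rfloor-\lfloor X'_u/\sigma\rfloor$ satisfies $\E|n_u|\le2\alpha$. Gibbs' inequality, with weights proportional to $e^{-|n|/(2\alpha)}$, gives $H(n_u)\le\log(6e\alpha)\le\log\alpha+5$. Finally, $\Xi$ and the $n_u$ determine $[X]_\sigma$.
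\end{proof}

As in \cite{RCF}, we may multiply all indices by a unit $q$ of $\Z_m$. Indeed, the sequence $S'$ defined by $s'_{qx}=s_x$ is uniform, and $C_{qu}(S')=C_u(S)$. We use this freedom to distribute $A$ and $U$ evenly. Put
\[\nu=\lceil\log^5m\rceil.\]
We call $V\subset\Z_m$ \emph{$\mu$-spread} if $|V\cap I|\le\mu(|I|+2\nu)$ for every interval $I$ of $\Z_m$.

\begin{lemma}\label{dilate}
Let $V_1,V_2\subset\Z_m$, with $m$ large. There is a unit $q$ such that, for $i=1,2$, the set $qV_i$ becomes $(|V_i|/m)$-spread after the deletion of $O(m/\log^2m)$ elements.
\end{lemma}

\begin{proof}
Let $V$ be one of the two sets, $\mu=|V|/m$ and $J=\{0,\dots,\nu-1\}$. Choose a unit $q$ and a point $y\in\Z_m$ uniformly and independently. Write $\widehat V(\xi)=\sum_{x\in V}e^{2\pi ix\xi/m}$. By Parseval's identity,
\[\E\bigl(|qV\cap(y+J)|-\mu\nu\bigr)^2=\frac1{m^2}\sum_{\xi\ne0}|\widehat V(\xi)|^2\,\E|\widehat J(q^{-1}\xi)|^2.\]
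If $\xi$ has order $n>1$, then $q^{-1}\xi$ is uniform among the $\varphi(n)$ elements of order $n$. At these elements, $\widehat J$ is unchanged if the length $\nu$ is replaced by its remainder modulo $n$. Parseval's identity in $\Z_n$ then gives $\E|\widehat J(q^{-1}\xi)|^2\le\nu n/\varphi(n)$. If $n$ has $w$ distinct prime factors, then $n/\varphi(n)\le w+1\le2\log m$. Since $\sum_\xi|\widehat V(\xi)|^2\le m^2$, the displayed expectation is at most $2\nu\log m$.

Starting at $y$, cut $\Z_m$ into $\lfloor m/\nu\rfloor$ intervals of length $\nu$ and one shorter interval. Delete the elements of $qV$ in the shorter interval. In each of the others, delete elements until at most $\mu\nu$ remain. The resulting set is $\mu$-spread, and the expected number of deletions is at most
\[\nu+\frac m\nu\bigl(\sqrt{2\nu\log m}+1\bigr)=O(m/\log^2m).\]
Adding these expectations for $V_1$ and $V_2$, we find $q$ and $y$ that suit both sets.
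\end{proof}

We now define the linear measurements. For an integer $1\le t\le m/4$, let
\[T_t=\{x\in\Z_m:\ t\le\|x\|<2t\}.\]
This set has $2t$ elements. For $b\in\{-1,1\}^{T_t}$ and $f\in\{-1,1\}^{\Z_m}$, put
\[\Lambda_bf(u)=\sum_{x\in T_t}b_x(f_{x+u}+f_{x-u}).\]
When a set of shifts $U$ has been fixed, $\Lambda_bf$ denotes the vector $(\Lambda_bf(u))_{u\in U}$. If $b$ is uniform and independent of the terms of $f$ that occur in the sum, then
\begin{equation}\label{size}
\E|\Lambda_bf(u)|\le\sqrt{8t}\le3\sqrt t.
\end{equation}

The next proposition is the exchange described in the introduction.

\begin{prop}\label{step}
Let $L,\sigma,\tau$ be positive integers with $t=(L\sigma)^2\le\tau\le m/8$. Let $Z=\{x:\|x\|<2\tau\}$, and let $U$ be a set of shifts contained in $[4\tau,m/2]$. For $\sigma'>0$ and any function $\Xi$ of $S$, define the number
\[h(\sigma',\Xi)=H\bigl([C_U]_{\sigma'},\Xi\mid S_Z\bigr).\]
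Let $b=S_{T_t}$ and $M=[\Lambda_bS]_\sigma$. If $\Xi$ is a function of the terms of $S$ outside $T_t$, then
\[2h(\sigma,\Xi)\ge h(L\sigma,\Xi)+h\bigl(\sigma,(\Xi,M)\bigr)-13|U|.\]
\end{prop}

\begin{proof}
Let $S'$ be obtained from $S$ by changing the signs on $T_t\subset Z$. For $x\in T_t$ and $u\in U$, the points $x\pm u$ lie outside $Z$. Hence
\[C_u(S)-C_u(S')=2\Lambda_bS(u),\]
and \eqref{size} applies to $\Lambda_bS(u)$. Put
\[X=[C_U(S)]_\sigma,\qquad X'=[C_U(S')]_\sigma,\qquad Y=[C_U(S)]_{L\sigma}.\]
Since $L$ is an integer, $Y$ is a function of $X$. We have $\E|C_u(S)-X'_u|\le6L\sigma+\sigma\le8L\sigma$ and $|\Lambda_bS(u)-(X_u-X'_u)/2|\le\sigma$. So Lemma \ref{round}(b) gives
\[H(Y\mid X')\le8|U|,\qquad H(M\mid X,X')\le5|U|.\]
The map $S\mapsto S'$ preserves the uniform measure, leaves $\Xi$ unchanged and acts bijectively on $S_Z$. Therefore $H(X',\Xi\mid S_Z)=h(\sigma,\Xi)$.

By the submodularity of entropy,
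\[H(X,Y,\Xi\mid S_Z)+H(X',Y,\Xi\mid S_Z)\ge H(Y,\Xi\mid S_Z)+H(X,X',Y,\Xi\mid S_Z).\]
The left side is at most $2h(\sigma,\Xi)+8|U|$. The right side is at least $h(L\sigma,\Xi)+h(\sigma,(\Xi,M))-5|U|$.
\end{proof}

Each coordinate of $M$ typically takes $O(L)$ values. The following proposition says that measurements of this kind at well separated scales each contribute almost $\log L$ bits per coordinate, as long as the total stays below $m$.

\begin{prop}\label{linear}
Let $0<\eta<1/10$. Let $R\ge25/\eta$ and $L\ge L_0(\eta)$ be powers of $2$, where $L_0(\eta)$ is a sufficiently large constant. Let $m$ be sufficiently large in terms of $\eta,R,L$, and let
\[a\ge0,\qquad 1\le r\le\frac{\eta m}{48RL^2}.\]
Let $A\subset\Z_m$ be $(a/m)$-spread, and let $U$ be a $(2r/m)$-spread set of at most $r$ shifts. Let $\sigma_1,\dots,\sigma_k$ be powers of $2$, put $t_i=(L\sigma_i)^2$, and assume that
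\[\sigma_1\ge\nu,\qquad\sigma_{i+1}\ge R\sigma_i,\qquad t_k\le m/R,\]
and that
\begin{equation}\label{budget}
a+kr\log(33L/\eta)\le(1-3\eta)m.
\end{equation}
Let $f\in\{-1,1\}^{\Z_m}$ and $b_i\in\{-1,1\}^{T_{t_i}}$, $1\le i\le k$, be independent and uniform, and put $M_i=[\Lambda_{b_i}f]_{\sigma_i}$. Then
\[H(f_A,M_1,\dots,M_k\mid b_1,\dots,b_k)\ge|A|+k(|U|-5\eta r)\log L.\]
\end{prop}

We postpone the proof to the Appendix (Section \ref{app}).

\section{Proof of Theorems \ref{main} and \ref{rounded}}\label{proof}

\begin{proof}[Proof of Theorem \ref{rounded}]
Put
\[a=|A|,\qquad r=|U|,\qquad\lambda=r\log(\sqrt m/\rho),\qquad\Theta=\min\{m-a,\lambda\},\]
and let $H^*=H(S_A,[C_U]_\rho)$. We have to show that $H^*=a+\Theta+o(m)$.

For $u\ne0$, the product $s_xs_{x+u}s_ys_{y+u}$ has mean zero unless $\{x,x+u\}=\{y,y+u\}$. Hence $\E(C_u^2)\le2m$, and Lemma \ref{round}(b) with $X'=0$ gives $H([C_U]_\rho)\le\lambda+6r$. As $H^*\le m$ and $r=o(m)$, the upper bound follows.

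For the lower bound, fix $0<\eta<1/10$. It suffices to prove that
\begin{equation}\label{goal}
H^*\ge a+\Theta-11\eta m-o(m).
\end{equation}
Since $H^*\ge a$, we need only consider those $m$ for which $\Theta>4\eta m$. For these,
\begin{equation}\label{range}
r\ge\frac{8\eta m}{\log m}\qquad\text{and}\qquad\frac{\sqrt m}\rho=2^{\lambda/r}\longrightarrow\infty.
\end{equation}

\medskip\noindent\emph{Choice of the scales.}
Fix a power of two $R\ge25/\eta$, and then a power of two $L\ge L_0(\eta)$ such that
\[\eta\log L\ge\max\{\log R,\ \log(33/\eta),\ 13\}.\]
Let $\sigma_0$ be the least power of $2$ that is at least $\max\{\rho,\nu\}$, and put
\[K=\Bigl\lfloor\frac{\Theta-3\eta m}{(1+\eta)r\log L}\Bigr\rfloor,\qquad\tau=\bigl(\sigma_0(LR)^K\bigr)^2.\]
Then $K\to\infty$, condition \eqref{budget} holds for all $k\le K$, and
\begin{equation}\label{total}
\Theta-4\eta m-o(m)\le Kr\log L\le m.
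\end{equation}
Moreover $Kr\log(LR)\le\Theta-3\eta m\le(1-3\eta)\Theta\le(1-3\eta)\lambda$. So, by \eqref{range},
\[\sqrt\tau\le2\max\{\rho,\nu\}\,(\sqrt m/\rho)^{1-3\eta}=o(\sqrt m).\]
Thus $\tau=o(m)$. Let $Z=\{x:\|x\|<2\tau\}$.

\medskip\noindent\emph{Preparation of $A$ and $U$.}
Apply Lemma \ref{dilate} to $A$ and $U\cup(-U)$. Replacing $A$ by $qA$ and $U$ by $\{\|qu\|:u\in U\}$ does not change the entropy. Make the deletions given by the lemma, so that $A$ is $(a/m)$-spread and $U$ is $(2r/m)$-spread. Then delete the elements of $A\cap Z$ and the shifts less than $4\tau$. There are at most $(2r/m)(4\tau+2\nu)=o(r)$ such shifts. From now on, $A$ and $U$ denote the remaining sets, while $a$, $r$ and $H^*$ keep their values. By \eqref{range},
\[|A|=a-o(m),\qquad|U|=r-o(r).\]
Deletions can only decrease the entropy, and $H([C_U]_{\sigma_0}\mid[C_U]_\rho)\le5r$ by Lemma \ref{round}(b). With the notation of Proposition \ref{step}, we obtain
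\begin{equation}\label{start}
H^*\ge h(\sigma_0,S_A)-5r.
\end{equation}

\medskip\noindent\emph{Iteration of Proposition \ref{step}.}
Start from the state $(\sigma,\Xi)=(\sigma_0,S_A)$ and toss an auxiliary fair coin repeatedly.
\begin{itemize}
\item On tails, replace $(\sigma,\Xi)$ by $(L\sigma,\Xi)$.
\item On heads, replace $(\sigma,\Xi)$ by $\bigl(R\sigma,(\Xi,[\Lambda_bS]_\sigma)\bigr)$, where $b=S_{T_t}$ and $t=(L\sigma)^2$.
\end{itemize}
Stop as soon as there have been $K$ heads or $K$ tails. This takes fewer than $2K$ tosses. At each stage, $h(\sigma,\Xi)$ is a number that depends only on the tosses so far.

Before each toss we have $t=(L\sigma)^2\le\tau$. Also $t$ is at least $R^2$ times each value used at an earlier head, so $T_t$ is disjoint from the sets used before. The other terms of $S$ on which $\Xi$ depends lie outside $Z$. Hence Proposition \ref{step} applies. Since $R$ is an integer, we also have $h(R\sigma,\cdot)\le h(\sigma,\cdot)$. So each toss increases $h$ by at most $13r/2$ on average. If $\Xi^*$ denotes the final $\Xi$, it follows that
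\begin{equation}\label{walk}
h(\sigma_0,S_A)\ge\E_{\rm coin}\,H(\Xi^*\mid S_Z)-13Kr.
\end{equation}

Fix the tosses, and let $k\le K$ be the number of heads. Then $\Xi^*=(S_A,M_1,\dots,M_k)$, where $M_i=[\Lambda_{b_i}S]_{\sigma_i}$, $\sigma_1\ge\nu$ and $\sigma_{i+1}\ge R\sigma_i$. The $b_i$ are disjoint parts of $S_Z$, and $\Xi^*$ depends only on them and on the terms of $S$ outside $Z$. So $H(\Xi^*\mid S_Z)$ is the entropy in Proposition \ref{linear}, whose hypotheses hold for large $m$. As $|U|\ge(1-\eta)r$ for large $m$, we get
\[H(\Xi^*\mid S_Z)\ge|A|+k(1-6\eta)r\log L.\]
This is also true when $k=0$.

Let $k'$ be the final number of tails. The difference between heads and tails is a simple random walk stopped within $2K$ steps, so $\E_{\rm coin}(k-k')^2\le2K$. Since $\max\{k,k'\}=K$, we have $\E_{\rm coin}(k)\ge K-\sqrt{2K}=K-o(K)$. Combining this with \eqref{start}, \eqref{walk}, \eqref{total} and $13\le\eta\log L$, we find
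\[H^*\ge a+(1-7\eta)Kr\log L-o(m)\ge a+\Theta-11\eta m-o(m).\]
This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It is enough to treat an arbitrary choice of $A$ and $U$ for each $m$. Uniformity then follows by taking the worst choices.

a) If $|U|\le\lceil2m/\log m\rceil$, apply Theorem \ref{rounded} with $\rho=1$. Otherwise apply it to a subset of $U$ of size $\lceil2m/\log m\rceil$, and use $H(S_A,C_U)\le m$.

b) Put $r=|U|$ and $\kappa=\max\{0,m-|A|-\frac r2\log m\}$. Part a) gives
\[\E\log N(S)=m-H(S_A,C_U)=\kappa+o(m).\]
It therefore suffices to show that $\E\max\{0,\kappa-\log N(S)\}=o(m)$. This is clear if $\kappa=0$ or $r=0$. Otherwise $1\le r\le2m/\log m$. By Markov's inequality, $|C_U|_1\le r\sqrt m\log m$ with probability $1-o(1)$. By Lemma \ref{round}(a), on this event $(S_A,C_U)$ takes at most
\[2^{|A|}(3e\sqrt m\log m)^r=2^{m-\kappa+o(m)}\]
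values. For fixed $\epsilon>0$, a value shared by fewer than $2^{\kappa-\epsilon m}$ sequences has probability less than $2^{\kappa-\epsilon m-m}$. Hence $P(\log N(S)<\kappa-\epsilon m)\to0$. Since $\kappa-\log N(S)\le m$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{predict}]
Let $p_j=H(s_j\mid s_0,\dots,s_{j-1},C_U)$ for $0\le j<m$. Cyclic shifts preserve both $C_U$ and the law of $S$, so
\[p_{j+1}\le H(s_{j+1}\mid s_1,\dots,s_j,C_U)=p_j.\]
By the chain rule and Theorem \ref{main}, $\sum_{j<n}p_j=\min\{n,\ell^*\}+o(m)$ uniformly for $0\le n\le m$. Put $w=\lfloor\epsilon m\rfloor$. If $\ell\le\ell^*-\epsilon m$, then $p_\ell\ge\frac1w\sum_{\ell\le j<\ell+w}p_j=1-o(1)$. If $\ell\ge\ell^*+\epsilon m$, then $p_\ell\le\frac1w\sum_{\ell-w\le j<\ell}p_j=o(1)$. So the conditional probability of the more likely value of $s_\ell$ tends in probability to $1/2$ in the first case and to $1$ in the second.
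\end{proof}

\begin{proof}[Proof of Corollary \ref{noise}]
By Markov's inequality, there is $\rho\ge1$ with $\rho=o(\sqrt m)$ such that $\E|Y_u-C_u|\le\rho$ for at least $m/4$ shifts. Let $U$ consist of $r=\lceil m/\log(\sqrt m/\rho)\rceil=o(m)$ of them. By Lemma \ref{round}(b) and Theorem \ref{rounded},
\[H(S\mid Y)\le H([C_U]_\rho\mid Y)+H(S\mid[C_U]_\rho)\le5r+o(m)=o(m).\qedhere\]
\end{proof}

\section{Appendix: proof of Proposition \ref{linear}}\label{app}

We show that two sequences which agree on the first $i-1$ measurements are unlikely to agree on the $i$-th. We first bound the probability of agreement by a determinant, and then show that few sequences make this determinant small.

\subsection{A small ball estimate}

\begin{lemma}\label{ball}
Let $c_1,\dots,c_p\in\R^n$ satisfy $|c_j|_2^2\le\eta<1$, and let $\varepsilon_1,\dots,\varepsilon_p$ be independent uniform signs. Then
\[P\Bigl(\Bigl|\sum_j\varepsilon_jc_j\Bigr|_2^2\le n\Bigr)\le e^{n/2}\det\Bigl(I+\sum_jc_jc_j\tr\Bigr)^{-(1-\eta)/2}.\]
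\end{lemma}

\begin{proof}
Let $Q$ be a symmetric matrix with $0\prec Q\preceq I$, let $c$ be one of the $c_j$, and put $q=c\tr Qc\le\eta$. For $z\in\R^n$ and a uniform sign $\varepsilon$, the inequality $\cosh y\le e^{y^2/2}$ gives
\[\E\,e^{-(z+\varepsilon c)\tr Q(z+\varepsilon c)/2}=e^{-q/2}e^{-z\tr Qz/2}\cosh(c\tr Qz)\le e^{-q/2}e^{-z\tr Q'z/2},\]
where $Q'=Q-Qcc\tr Q$. A direct computation shows that
\[Q'^{-1}=Q^{-1}+\frac{cc\tr}{1-q}\succeq Q^{-1}+cc\tr,\qquad\det Q'=(1-q)\det Q.\]
In particular $0\prec Q'\preceq I$. Since $-\ln(1-q)\le q/(1-\eta)$, we also have
\[e^{-q/2}\le(\det Q'/\det Q)^{(1-\eta)/2}.\]
Start from $Q=I$ and average over the signs one at a time. The determinants telescope, and we obtain
\[\E\,e^{-|\sum_j\varepsilon_jc_j|_2^2/2}\le(\det Q_*)^{(1-\eta)/2}\]
for a matrix $Q_*$ with $Q_*^{-1}\succeq I+\sum_jc_jc_j\tr$. Markov's inequality completes the proof.
\end{proof}

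\subsection{Sequences with a small determinant}\label{detsec}

Let $H_2$ be the binary entropy function. Fix $\gamma=\gamma(\eta)\in(0,1/9)$ such that $4H_2(9\gamma/4)\le\eta/4$.

Let $t=(L\sigma)^2$, and let $V$ be a set of $n\ge1$ integers in the open interval $(2t,\,m/2-2t)$. For two binary sequences $f$ and $f'$, put $g=f'-f$. Let $D$ be the matrix with rows
\[D_v=(g_{x+v}+g_{x-v})_{x\in T_t},\qquad v\in V.\]
Its entries lie in $[-4,4]$, and $(Db)_v=\Lambda_bf'(v)-\Lambda_bf(v)$. The matrix $I+\sigma^{-2}DD\tr$ is the Gram matrix of the vectors $(e_v,D_v/\sigma)$, where $(e_v)$ is the standard basis of $\R^V$. Orthogonalising them in increasing order of $v$ gives
\begin{equation}\label{gram}
\det(I+\sigma^{-2}DD\tr)=\prod_{u\in V}\Delta_u,
\end{equation}
where
\[\Delta_u=\min\Bigl\{|\theta|_2^2+\sigma^{-2}\Bigl|\sum_v\theta_vD_v\Bigr|_2^2:\ \theta\in\R^V,\ \theta_u=1,\ \theta_v=0\text{ for }v>u\Bigr\}\ge1.\]
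A small value of $\Delta_u$ forces $g$ to satisfy an approximate linear recurrence on the set
\[\Gamma_u=\{y\in\Z_m:\ u+t\le\|y\|<u+2t\}.\]
The recurrence has at most $n$ coefficients. When $n$ is much smaller than $t$, this leaves few possibilities for $f'$.

\begin{lemma}\label{count}
Assume that $n\log(17L)\le\eta t/4$. Fix $u\in V$, the sequence $f$, and the terms of $f'$ outside $\Gamma_u$. Then at most $2^{\eta t/2}$ choices of $f'$ on $\Gamma_u$ satisfy $\Delta_u<\gamma L^2$.
\end{lemma}

\begin{proof}
Consider such a choice, and let $\theta$ attain the minimum defining $\Delta_u$. Then $|\theta|_2\le\sqrt\gamma L$ and $|\sum_v\theta_vD_v|_2^2\le\gamma t$.

Put $\beta=\sqrt{\gamma/n}$. Independently for each $v<u$, round $\theta_v$ at random to one of the two neighbouring multiples of $\beta$, in such a way that its mean is preserved. Leave the other coordinates unchanged, and call the result $\theta'$. Each coordinate has variance at most $\beta^2/4$, and $|D_v|_2^2\le32t$. So
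\[\E\Bigl|\sum_v\theta'_vD_v\Bigr|_2^2\le\gamma t+8\beta^2nt=9\gamma t.\]
Fix an outcome $\theta'$ for which the squared norm is at most $9\gamma t$. Then the set
\[F=\Bigl\{x\in T_t:\ \Bigl|\sum_{v\le u}\theta'_v(g_{x+v}+g_{x-v})\Bigr|\ge1\Bigr\}\]
has at most $9\gamma t$ elements. Also $|\theta'|_2\le\sqrt\gamma L+\beta\sqrt n\le2\sqrt\gamma L$, so the integer vector $(\theta'_v/\beta)_{v<u}$ has $\ell^1$ norm at most $2Ln$. By Lemma \ref{round}(a), there are at most $(17L)^n\le2^{\eta t/4}$ possibilities for $\theta'$.

Represent $x\in T_t$ by an integer with $t\le|x|<2t$. Put $y(x)=x+u$ if $x>0$, and $y(x)=x-u$ if $x<0$. This defines a bijection from $T_t$ onto $\Gamma_u$, with $\|y(x)\|=u+|x|$. For $v\in V$ we have $\|x+v\|=v+x$ and $\|x-v\|=v-x$. Thus the sum in the definition of $F$ equals $g_{y(x)}$ plus a combination of terms $g_y$ with $\|y\|<\|y(x)\|$. The two possible values of $g_{y(x)}$ differ by $2$. So, once those other terms are known, at most one of the two values gives a sum of absolute value less than $1$.

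By induction on $|x|$, it follows that $f'$ is determined on $\Gamma_u$ by $\theta'$ and the set $\{(x,f'_{y(x)}):x\in F\}$. The latter is a subset of size at most $9\gamma t$ of a set of size $4t$. It can be chosen in at most $2^{4tH_2(9\gamma/4)}\le2^{\eta t/4}$ ways. Multiplying the two counts proves the lemma.
\end{proof}

\subsection{Decomposition into blocks}

We now assume the hypotheses of Proposition \ref{linear}. Since $t_i\ge\nu^2$ and $m$ is large, we have $2\nu+1\le\eta t_i$ and $t_i\ge R$ for all $i$.

Put $\ell_0=1$ and $\ell_i=Rt_i$ for $1\le i\le k$. The \emph{blocks of level $i$} are the non-empty sets
\[\{x\in\Z_m:\ j\ell_i\le\|x\|<(j+1)\ell_i\},\qquad j=0,1,2,\dots\]
They partition $\Z_m$. The $\ell_i$ are increasing powers of $2$, so each block of level $i-1$ lies in a block of level $i$. Moreover $\ell_{i-1}\le t_i/R$.

Let $U_i$ be the set of $u\in U$ at distance more than $2t_i$ from $m/2$ and from every multiple of $\ell_i$. Only $m/2$ and the multiples in $[0,m/2]$ need be considered, and there are at most $m/(2\ell_i)+2$ such points. Each excludes at most $(2r/m)(4t_i+1+2\nu)\le10rt_i/m$ shifts. Hence
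\begin{equation}\label{discard}
|U\setminus U_i|\le\frac{5r}R+\frac{20rt_i}m\le\frac{25r}R\le\eta r.
\end{equation}
For $u\in U_i$, the value $\Lambda_{b_i}f(u)$ involves only the terms of $f$ in the block of level $i$ that contains $u$. Let $M'_i$ be the restriction of $M_i$ to $U_i$, and put
\[G_i=(f_A,M'_1,\dots,M'_{i-1}).\]

Fix $i$, and write $t=t_i$ and $\sigma=\sigma_i$. For given $b_1,\dots,b_{i-1}$, each coordinate of $G_i$ depends on a single block of level $i-1$. So the set of sequences with the same value of $G_i$ as $f$ is a product
\[\Omega(f)=\prod_B\Omega_B(f),\qquad\Omega_B(f)\subset\{-1,1\}^B,\]
over the blocks $B$ of level $i-1$. Conditionally on $G_i$ and $b_1,\dots,b_k$, the sequence $f$ is uniform on this product.

For $u\in U_i$, let $W_u$ be the union of the blocks of level $i-1$ contained in $\Gamma_u$. Then
\[|W_u|\ge2(t-2\ell_{i-1})\ge2t(1-\eta).\]
Put $\omega_u=\prod_{B\subset W_u}|\Omega_B(f)|$. We call $u$ \emph{free} if $\omega_u\ge2^{\eta t}$. This property depends only on $f$ and $b_1,\dots,b_{i-1}$.

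\begin{lemma}\label{free}
Each $u\in U_i$ is free with probability at least $1-2\eta$.
\end{lemma}

\begin{proof}
Let $G$ be the part of $G_i$ that depends on the blocks in $W_u$. It consists of $f_{A\cap W_u}$ and of the coordinates $M'_j(v)$ with $j<i$ and $v\in U_j\cap W_u$. Let $d$ be the number of the latter. Since $A$ and $U$ are spread,
\[|A\cap W_u|\le\frac{2a}m(t+2\nu),\qquad d\le\frac{2kr}m(t+2\nu).\]
By \eqref{size}, each integer $M'_j(v)/\sigma_j$ has mean absolute value at most $4L$. So, with probability at least $1-\eta$, the vector of these $d$ integers has $\ell^1$ norm at most $4Ld/\eta$. By Lemma \ref{round}(a) and \eqref{budget}, the number of values of $G$ with this property is at most
\[2^{|A\cap W_u|}(33L/\eta)^d\le2^{2(t+2\nu)(1-3\eta)}\le2^{2t(1-2\eta)}.\]
For fixed $b_1,\dots,b_{i-1}$, a value of $G$ has probability $\omega_u2^{-|W_u|}$. If $u$ is not free, this is at most $2^{\eta t-2t(1-\eta)}$. Therefore $u$ fails to be free with probability at most
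\[\eta+2^{2t(1-2\eta)}\,2^{\eta t-2t(1-\eta)}=\eta+2^{-\eta t}\le2\eta.\qedhere\]
\end{proof}

\subsection{Proof of Proposition \ref{linear}}

Choose $L_0(\eta)\ge2$ so that $L_0(\eta)^\eta\ge2\sqrt{e/\gamma}$. We keep $i$, $t$ and $\sigma$ as above.

Let $V$ be the set of shifts of $U_i$ that lie in one block of level $i$, and suppose that $n=|V|\ge1$. Since $U$ is spread and $r\le\eta m/(48RL^2)$,
\[n\le\frac{2r}m(Rt+2\nu)\le\frac{3Rrt}m\le\frac{\eta t}{16L^2}.\]
As $\log(17L)\le4L^2$, this gives
\begin{equation}\label{nsmall}
16n\le\eta\sigma^2,\qquad n\log(17L)\le\eta t/4.
\end{equation}

Fix $f$ and $b_1,\dots,b_{i-1}$, and let $n'$ be the number of free shifts in $V$. Choose $f'$ uniformly in $\Omega(f)$, independently of $b_i$. Define $D$ and $\Delta_u$ as in Subsection \ref{detsec}.

Let $u\in V$ be free. Conditionally on the terms of $f'$ outside $W_u$, its restriction to $W_u$ is uniform on a set of size $\omega_u\ge2^{\eta t}$. Since $W_u\subset\Gamma_u$, Lemma \ref{count} gives
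\[P(\Delta_u<\gamma L^2)\le2^{-\eta t/2}.\]
By \eqref{gram}, we thus have $\det(I+\sigma^{-2}DD\tr)\ge(\gamma L^2)^{n'}$, except for a set of $f'$ of probability at most $n2^{-\eta t/2}$. By \eqref{nsmall}, this probability is at most $L^{-n}$.

Let $\mathcal C$ be the event that $f$ and $f'$ give the same values of $M'_i$ on $V$. On $\mathcal C$, every coordinate of $Db_i$ has absolute value less than $\sigma$, so $|Db_i/\sigma|_2^2\le n$. The columns of $D/\sigma$ have squared norm at most $16n/\sigma^2\le\eta$. We may therefore apply Lemma \ref{ball} for each $f'$, and we obtain
\begin{align*}
P_{f',b_i}(\mathcal C)&\le L^{-n}+e^{n/2}(\gamma L^2)^{-(1-\eta)n'/2}\\
&\le2(e/\gamma)^{n/2}L^{-(1-\eta)n'}\ \le\ L^{\eta n-(1-\eta)n'}.
\end{align*}

For fixed $f,b_1,\dots,b_i$, the number $P_{f'}(\mathcal C)$ is the conditional probability of the observed value of $M'_i|_V$, given $G_i$ and $b_1,\dots,b_i$. The vectors $b_j$ with $j>i$ are independent of all these variables. Using Jensen's inequality in $b_i$, and then Lemma \ref{free}, we get
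\begin{align*}
H(M'_i|_V\mid G_i,b_1,\dots,b_k)&=\E\bigl(-\log P_{f'}(\mathcal C)\bigr)\ \ge\ \E\bigl(-\log P_{f',b_i}(\mathcal C)\bigr)\\
&\ge\bigl((1-\eta)(1-2\eta)-\eta\bigr)n\log L\ \ge\ (1-4\eta)n\log L.
\end{align*}

Given $G_i$ and $b_1,\dots,b_k$, the restrictions of $f$ to the blocks of level $i$ are independent. So these entropies add over the blocks. With \eqref{discard} and $|U_i|\le r$, this yields
\[H(M'_i\mid G_i,b_1,\dots,b_k)\ge(1-4\eta)|U_i|\log L\ge(|U|-5\eta r)\log L.\]
Finally, $M'_i$ is a function of $M_i$, and $H(f_A\mid b_1,\dots,b_k)=|A|$. The chain rule gives
\begin{align*}
H(f_A,M_1,\dots,M_k\mid b_1,\dots,b_k)&\ge|A|+\sum_{i=1}^kH(M'_i\mid G_i,b_1,\dots,b_k)\\
&\ge|A|+k(|U|-5\eta r)\log L.
\end{align*}
This proves Proposition \ref{linear}.\qed

\end{document}
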